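# Boosted total variation is nearly minimax for piece-wise smooth images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twicing, which adds a denoised residual back to an estimate, is known to raise the order of linear smoothers. We prove a counterpart for the isotropic total variation. We alternate twicing steps, with geometrically decreasing parameters, and diffusion steps performed with the Huber total variation. For images that are $C^2$ away from $C^2$ edges, observed in white noise of level $\varepsilon$, the mean square error is $O(\varepsilon^{4/3}\log^7(1/\varepsilon))$. Up to the logarithm, this is the minimax rate, which a single total variation step misses by a power of $\varepsilon$. The method solves $O(\log(1/\varepsilon))$ convex problems whose parameters depend on $\varepsilon$ only. It uses neither a directional dictionary nor edge detection. The result extends to mildly ill-posed deblurring.

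**1. Introduction.** Total variation (TV) denoising [17] is meant for images made of smooth regions separated by regular edges. When both are of class $C^2$ and the noise is white with level $\varepsilon$, the best possible mean square error is of order $\varepsilon^{4/3}$ [13]. Curvelet thresholding attains it up to logarithms [3]. The published guarantees for TV on such images stop at the rate $\varepsilon$, again up to logarithms [7, 12], which holds for all bounded images of bounded variation. Faster rates are known for the anisotropic TV when the image is constant on axis-aligned rectangles [6, 21].

The bias of TV has led to two families of corrections, compared by Deledalle, Papadakis, Salmon and Vaiter in [8]. *Re-fitting* restores amplitudes and keeps the structure of the first estimate. *Boosting* denoises the residual and may bring back lost structures. It includes twicing [20], Bregman iterations [15] and the hierarchical decomposition of [18]. For linear smoothers, boosting attains optimal rates on classes smoother than the one the smoother was designed for [1]. It is noted in [8] that such results mostly concern averaging filters, and that a non-linear denoiser may need new parameters at each iteration. This leaves open whether boosting can make TV optimal on piece-wise smooth images.

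In this paper, we show that it can, up to logarithms (Theorem 4). Our scheme takes its decreasing parameters from [18] and the idea of mixing boosting with diffusion from [19]. To our knowledge, no such guarantee was available for a method made of TV-type convex denoisers only.

The proof has two parts. First, for an *arbitrary* bounded image $v$, the noise changes the TV solution with parameter $\lambda$ by about $\varepsilon^{4/3}\lambda^{-1/3}\mathrm{TV}(v)$ at most, in squared norm (Theorem 7). No bias term and no source condition appear. This is essential here, because $v$ will be the residual of earlier non-linear steps. Twicing with $\lambda=\ell^3$ a residual of total variation $\ell$ thus costs $\varepsilon^{4/3}$, whatever the scale $\ell$. Second, without noise, a twicing step followed by a diffusion step halves our bound on the total variation of the residual (Lemma 11 and Proposition 12). The process can therefore continue until $\ell\approx\varepsilon^{1/3}$, where the squared bias is also about $\varepsilon^{4/3}$.

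The exponent $4/3$ is familiar for curves of nearly minimal length in planar white noise [14, 9, 16]. Our directional bound on the noise (Proposition 9) has a counterpart, with a sharp logarithm, for the two fixed directions of a grid [21, Theorem 2.2]. Here the direction follows the level lines of an arbitrary TV solution. We control it with the logarithmic test function used in gradient estimates for minimal graphs [11, Chapter 16], and with the commutator estimate of [10].

**2. Background models and notation.** Images are functions on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. We want to estimate $x_0$ from

$$Y=x_1+W, \tag{1}$$

where $x_1\in L^2(\mathbb T)$ is deterministic and $W$ is a centered Gaussian random distribution with $\operatorname{Var}\langle W,\psi\rangle\le\varepsilon^2\|\psi\|^2$ for all smooth $\psi$. The *white noise model* is the case where $x_1=x_0$ and equality holds. The extra generality serves for deblurring.

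Fix an even, smooth probability density $\varphi$ supported in the unit disc, and let $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$. Let $h$ be the largest power of two not exceeding $\varepsilon^2$. Our estimators act on the smooth function

$$y=\varphi_h*\varphi_h*Y,\qquad\text{whose noise part is}\qquad w=\varphi_h*\varphi_h*W .$$

*Definition* 1. For $A\ge8$, the *cartoon class* $\mathcal C(A)$ consists of the images $x_0=f_0+f_1\mathbf 1_\Omega$, where $\|f_0\|_{C^2},\|f_1\|_{C^2}\le A$ and $\Omega$ is an open set of class $C^2$ whose boundary $\Gamma$, extended periodically, has reach at least $1/A$.

The reach condition bounds the curvature and the length of $\Gamma$, and makes the signed distance $C^2$ within distance $1/A$ of $\Gamma$. The edge may have several components, and the jump $f_1$ may vanish or change sign along it.

**2.1. Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$, and $\mathrm{TV}(x)=\int|Dx|$ for the isotropic total variation. The projection of $t\in\mathbb R$ on $[-T,T]$ is $[t]_T$. Throughout,

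$$L=\log(1/\varepsilon)\qquad\text{and}\qquad M=L^2 .$$

Constants $c,C>0$ depend only on $A$ and $\varphi$, and $\varepsilon$ is assumed small enough in terms of $A$ and $\varphi$.

**2.2. Main investigated estimators.** We use two standard denoisers.

**The isotropic TV** [17] is $\hat x_\lambda(y)=\operatorname{argmin}_x\frac12\|x-y\|^2+\lambda\mathrm{TV}(x)$. With $u=\hat x_\lambda(y)$, optimality gives, for all $\psi\in BV$,

$$\langle y-u,\psi-u\rangle\le\lambda\big(\mathrm{TV}(\psi)-\mathrm{TV}(u)\big),\qquad|\langle y-u,\psi\rangle|\le\lambda\mathrm{TV}(\psi). \tag{2}$$

**The Huber TV** (see [5]) is $\mathcal H_\ell(y)=\operatorname{argmin}_x\frac12\|x-y\|^2+\ell^2\int\mathrm{hub}(Dx)$. Here $\mathrm{hub}(\xi)$ equals $|\xi|^2/2$ if $|\xi|\le M$ and $M|\xi|-M^2/2$ otherwise, and the singular part of $Dx$ has weight $M$.

Both are proximal maps, so $\hat x_\lambda$, $\mathrm{Id}-\hat x_\lambda$ and $\mathcal H_\ell$ are non-expansive in $L^2$. Both preserve order, by submodularity of the regularizers (see [4]), and commute with translations and with the addition of constants. Hence they increase neither the sup norm nor the Lipschitz constant. For Lipschitz $y$, the function $a=\mathcal H_\ell(y)$ is thus a weak solution of

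$$a-\ell^2\operatorname{div}\Pi(\nabla a)=y, \tag{3}$$

where $\Pi$ is the projection on the centered disc of radius $M$.

**2.3. Limitations.** A small $\lambda$ locates edges poorly, while a large one erases shading. The following crude bound, proved in Appendix A, shows that no compromise reaches the exponent $4/3$.

Proposition 2. *In the white noise model, for every $\lambda>0$,*

$$\sup_{x_0\in\mathcal C(A)}\mathbb E\|\hat x_\lambda(y)-x_0\|^2\ge c\,\varepsilon^{16/13}.$$

In the example used for large $\lambda$, the solution is a constant image for all data near $y$. The covariant re-fitting of [8] then returns the same constant, so it cannot recover the erased shading.

**3. Boosted total variation.** We now present the estimator and our main result.

**3.1. Definition and risk bound.**

*Definition* 3. Let $\ell_k=2^{-k}/M$, and let $K$ be the largest integer with $\ell_K^3\ge\varepsilon L^2$. Starting from $a^0=0$, set for $k=1,\dots,K$

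$$\begin{cases}\tilde x^k=a^{k-1}+\hat x_{\ell_k^3}\big(y-a^{k-1}\big)&\text{(twicing)},\\[2pt] a^k=\mathcal H_{\ell_k}\big(\tilde x^k\big)&\text{(diffusion)}.\end{cases} \tag{4}$$

The *boosted TV estimator* is $\tilde x^K$.

Note that $K\le L$ and that the estimator does not depend on $A$.

Theorem 4. *In model (1), for every $x_0\in\mathcal C(A)$,*

$$\mathbb E\|\tilde x^K-x_0\|^2\le C\big(L^7\varepsilon^{4/3}+L^2\|x_1-x_0\|^2\big).$$

*In particular, in the white noise model, boosted TV is minimax on $\mathcal C(A)$ up to a factor $CL^7$.*

The upper bound is proved in Subsection 5.3. The matching lower bound $c\,\varepsilon^{4/3}$ is classical [13], and is the case $\gamma=0$ of Corollary 6.

*Remark* 5. Model (1) also covers $n\times n$ pixel averages with independent $\mathcal N(0,\sigma^2)$ errors. Then $\varepsilon=\sigma/n$ and $\|x_1-x_0\|^2\le C/n$. This pixelation term is $O(\varepsilon^{4/3})$ when $\sigma\ge n^{1/4}$. At fixed $\sigma$, it dominates our bound.

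**3.2. Application to deblurring.** Let $\Phi$ be a convolution whose Fourier multipliers satisfy

$$c_1(1+|j|)^{-\gamma}\le|\hat\Phi(j)|\le c_2(1+|j|)^{-\gamma},\qquad0\le\gamma\le\tfrac12 .$$

We observe $\Phi x_0$ in white noise of level $\sigma$. Constants may now depend on $c_1,c_2,\gamma$.

Corollary 6. *Invert $\Phi$ on the frequencies $|j|\le n=\sigma^{-4/(3+4\gamma)}$, discard the others, and apply boosted TV with $\varepsilon=\sigma(1+n)^\gamma/c_1$. The risk on $\mathcal C(A)$ is at most $C\sigma^{4/(3+4\gamma)}\log^7(1/\sigma)$. Every estimator has maximal risk at least $c\,\sigma^{4/(3+4\gamma)}$, up to a logarithm when $\gamma=1/2$.*

*Proof.* The inverted data follow (1), with $x_1$ the Fourier truncation of $x_0$. Since $\|x_0(\cdot+t)-x_0\|^2\le C|t|$, we have $\|x_1-x_0\|^2\le C/n$. Moreover $\varepsilon^{4/3}\le C/n$, so Theorem 4 gives the upper bound. The lower bound is in Appendix A. □

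The endpoint $\gamma=1/2$ gives the exponent $4/5$ obtained with curvelets for tomography in [2].

**4. Response of the total variation to noise.** This section bounds the stochastic error of one twicing step. Its constants do not depend on $A$.

Theorem 7. *Let $v\in BV$ be deterministic with $\|v\|_\infty\le1/\varepsilon$, and let $\varepsilon L^2\le\lambda\le1$. Then*

$$\mathbb E\|\hat x_\lambda(v+w)-\hat x_\lambda(v)\|^2\le CL^3\,\varepsilon^{4/3}\lambda^{-1/3}\big(\mathrm{TV}(v)+\lambda\big).$$

The proof shows that the error varies slowly along the level lines of the noise-free solution, and that such a function cannot correlate much with the noise.

**4.1. Regularity of the dual field.** We first need some regularity of the normal to the level lines.

Lemma 8. *Let $F$ be smooth and $\lambda,\eta>0$. The minimizer $\bar u$ of $\frac12\|x-F\|^2+\lambda\int\sqrt{\eta^2+|Dx|^2}$ is smooth. With $Q=\sqrt{\eta^2+|\nabla\bar u|^2}$ and $z=\nabla\bar u/Q$, it satisfies $\bar u-\lambda\operatorname{div}z=F$ and*

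$$\lambda\|Dz\|^2\le\big(1+\log(1+\|\nabla F\|_\infty/\eta)\big)\,\mathrm{TV}(F).$$

*Proof.* As in Subsection 2.2, $\|\nabla\bar u\|_\infty\le\|\nabla F\|_\infty$. The equation is then uniformly elliptic and $\bar u$ is smooth [11].

Let $\omega=1+\log(Q/\eta)\ge1$. Apply $\partial_i$ to the equation, multiply by $\omega z_i$, sum over $i$ and integrate. Since $Dz=Q^{-1}(\mathrm{Id}-z\otimes z)D^2\bar u$ and $D^2\bar u\,z=\nabla Q$, we get

$$\int\omega\,z\cdot\nabla\bar u+\lambda\int\omega\operatorname{tr}\big((Dz)^2\big)+\lambda\int\nabla\omega\cdot(\mathrm{Id}-z\otimes z)\nabla\omega=\int\omega\,z\cdot\nabla F .$$

The first integrand is non-negative. So is $\operatorname{tr}((Dz)^2)$, because $Dz$ is the product of a positive definite matrix and a symmetric one. With $z^\perp=(-z_2,z_1)$, we have

$$\mathrm{Id}-z\otimes z=(1-|z|^2)\mathrm{Id}+z^\perp\otimes z^\perp,\qquad\operatorname{curl}z=z^\perp\cdot\nabla\omega .$$

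The third integrand is therefore at least $(\operatorname{curl}z)^2$. As $|Dz|^2=\operatorname{tr}((Dz)^2)+(\operatorname{curl}z)^2$, we obtain $\lambda\|Dz\|^2\le\|\omega\|_\infty\mathrm{TV}(F)$. □

**4.2. A directional bound on the noise.** For a field $z$ with $|z|\le1$, let

$$\mathrm{TV}_z(g)=\int|(\mathrm{Id}-z\otimes z)Dg| .$$

Where $|z|=1$, this only counts the variation of $g$ orthogonal to $z$.

Proposition 9. *Let $z$ be a deterministic smooth field with $|z|\le1$, and let $0<\theta\le1$. With probability at least $1-\varepsilon^{20}$, every $g\in BV$ satisfies*

$$\langle w,g\rangle\le C\varepsilon L^{3/2}\Big(\theta^{1/2}\mathrm{TV}(g)+\theta^{-1/2}\big(\mathrm{TV}_z(g)+(1+\|Dz\|)\|g\|\big)\Big).$$

The proof is given in Appendix B.

**4.3. Proof of Theorem 7.** Let $V=\mathrm{TV}(v)+\lambda$ and $\Delta=L^3\varepsilon^{4/3}\lambda^{-1/3}V$, so that $\Delta\ge\varepsilon^2$. Take $\eta=\varepsilon^3$ and $F=\varphi_\eta*v$. Then

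$$\|F-v\|^2\le2\|v\|_\infty\,\eta\,\mathrm{TV}(v)\le2\Delta,\qquad\|\nabla F\|_\infty\le C\varepsilon^{-4}.$$

Lemma 8 gives $\bar u$ and $z$ with $\|Dz\|^2\le CLV/\lambda$. Comparing the energies of $\bar u$ and $F$ shows that $\mathrm{TV}(\bar u)\le\mathrm{TV}(F)+\eta\le V$.

Define $\mathcal D(x)=\mathrm{TV}(x)-\int z\cdot Dx\ge0$, and note that $\mathcal D(\bar u)\le\eta$. Let $u=\hat x_\lambda(v+w)$ and $g=u-\bar u$. Combining (2) for $\psi=\bar u$ with the identity $\langle F-\bar u,g\rangle=\lambda\int z\cdot Dg$ yields

$$\|g\|^2+\lambda\mathcal D(u)\le\langle w,g\rangle+\langle v-F,g\rangle+\lambda\eta . \tag{5}$$

For a unit vector $\nu$, we have $|(\mathrm{Id}-z\otimes z)\nu|^2\le1-(z\cdot\nu)^2\le2(1-z\cdot\nu)$. Hence

$$\mathrm{TV}_z(x)\le\theta\,\mathrm{TV}(x)+\mathcal D(x)/\theta$$

for all $x$, which we apply to $u$ and $\bar u$. Moreover,

$$\mathrm{TV}(u)=\mathcal D(u)+\int z\cdot\nabla\bar u-\langle\operatorname{div}z,g\rangle\le\mathcal D(u)+V+2\|Dz\|\,\|g\| .$$

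On the event of Proposition 9, it follows that

$$\langle w,g\rangle\le C_0\varepsilon L^{3/2}\Big(\theta^{1/2}V+\theta^{-3/2}\big(\mathcal D(u)+\eta\big)+\theta^{-1/2}(1+\|Dz\|)\|g\|\Big),$$

with $C_0$ independent of $\theta$. Choose $\theta^{3/2}=C_0\varepsilon L^{3/2}/\lambda$, which is at most $1$. The terms $\lambda\mathcal D(u)$ cancel in (5), and

$$\|g\|^2\le\lambda\theta^2V+2\lambda\eta+\big(\lambda\theta(1+\|Dz\|)+\|v-F\|\big)\|g\| .$$

Thus $\|g\|^2\le C(L\lambda\theta^2V+\Delta)\le C\Delta$.

Inequality (5) with $w=0$ also gives $\|\hat x_\lambda(v)-\bar u\|^2\le C\Delta$, so the claimed bound holds on this event. On its complement, non-expansiveness bounds the squared error by $\|w\|^2$. Since $\mathbb E\|w\|^4\le C(\varepsilon/h)^4\le C\varepsilon^{-4}$, the complement contributes at most $C\varepsilon^8$. □

**5. Boosting without noise.** We now construct a deterministic sequence that the iterates (4) follow.

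**5.1. Regular and negligible residuals.** Fix $x_0\in\mathcal C(A)$. Smoothly truncating the signed distance to $\Gamma$, taken positive in $\Omega$, gives a function $d\in C^2(\mathbb T)$ with $|\nabla d|\le1$ and $|D^2d|\le C$. It equals the signed distance within $1/(4A)$ of $\Gamma$, and $|d|\ge1/(4A)$ elsewhere. In order to work with Lipschitz functions, we replace the edge by a thin ramp:

$$Z=\{|d|\le h\},\qquad S=[d/h]_1,\qquad f=f_0+f_1\,\frac{1+S}2 .$$

Then $|Z|\le Ch$, $\mathrm{TV}(f)\le C$ and

$$\|y-w-f\|\le\|x_1-x_0\|+C\varepsilon . \tag{6}$$

*Definition* 10. A Lipschitz function $v$ is *$\ell$-regular* if $\|v\|_\infty\le2A$, $\mathrm{TV}(v)\le C_\star M\ell$, and $v$ oscillates by at most $C_\star L\ell$ on each closed disc of radius $\ell/M$ that avoids $Z$.

A Lipschitz function $r$ is *$\ell$-negligible* if $\|r\|_\infty\le4A$, $|r|\le M\ell/16$ outside $Z$, and $|\langle r,\psi\rangle|\le\ell^3\mathrm{TV}(\psi)$ for all $\psi\in BV$.

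The constant $C_\star$ depends only on $A$ and is fixed by Proposition 12. We take it large enough for $f$ to be $\ell_0$-regular, which is possible since $M\ell_0=1$.

**5.2. Effect of the two steps.** Twicing turns a regular residual into a negligible one.

Lemma 11. *If $2\ell\le1/M$ and $v$ is $2\ell$-regular, then $r=v-\hat x_{\ell^3}(v)$ is $\ell$-negligible.*

*Proof.* By Subsection 2.2, only the bound outside $Z$ needs a proof. We use the usual comparison with a disc.

Let $\lambda=\ell^3$ and $u=\hat x_\lambda(v)$. For a closed disc $B$ of radius $\delta=2\ell/M$, set $t=\min_Bv-2\lambda/\delta$ and $\psi=u+(t-u)_+\mathbf 1_B$. Submodularity and the isoperimetric inequality give, for every set $U$ of finite perimeter,

$$\operatorname{Per}(U\cup B)-\operatorname{Per}(U)\le\operatorname{Per}(B)-\operatorname{Per}(U\cap B)\le\frac2\delta|B\setminus U| .$$

By the coarea formula, $\mathrm{TV}(\psi)-\mathrm{TV}(u)\le\frac2\delta\int(\psi-u)$. Then (2) gives $\int_B(t-u)_+^2\le0$, so $u\ge t$ on $B$. Applying the same argument to $-v$, we obtain $|r|\le\operatorname{osc}_Bv+2\lambda/\delta$ on $B$.

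By the reach condition, each point outside $Z$ lies in such a disc that avoids $Z$. At this point, $|r|\le2C_\star L\ell+M\ell^2\le M\ell/16$, because $M=L^2$ and $\varepsilon$ is small. □

A negligible residual is small in a weak sense, but its total variation need not have decreased. The diffusion step corrects this while keeping the edge in place.

Proposition 12. *Let $\varepsilon^{1/3}\le\ell\le1/M$, and let $r$ be $\ell$-negligible. There is an $\ell$-regular function $v$ such that*

$$\|\mathcal H_\ell(f-r)-(f-v)\|\le C\varepsilon .$$

The proof is given in Appendix C.

**5.3. Proof of Theorem 4.** Let $v^0=f$. Given an $\ell_{k-1}$-regular function $v^{k-1}$, set $r^k=v^{k-1}-\hat x_{\ell_k^3}(v^{k-1})$. It is $\ell_k$-negligible by Lemma 11, and Proposition 12 provides an $\ell_k$-regular function $v^k$. All these functions are deterministic. Define

$$e_k=\|a^k-(f-v^k)\|,\qquad n_k=\|\hat x_{\ell_k^3}(v^{k-1}+w)-\hat x_{\ell_k^3}(v^{k-1})\| .$$

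We have $e_0=0$, and Theorem 7 gives

$$\mathbb E\,n_k^2\le CL^3\varepsilon^{4/3}\ell_k^{-1}\cdot M\ell_k=CL^5\varepsilon^{4/3}.$$

The map $(a,y)\mapsto a+\hat x_\lambda(y-a)$ is non-expansive in $y$. It is also non-expansive in $a$, since it equals $y-(\mathrm{Id}-\hat x_\lambda)(y-a)$. For $\lambda=\ell_k^3$, its value at $(f-v^{k-1},f+w)$ is at distance $n_k$ from $f-r^k$. With (6), this shows that

$$\|\tilde x^k-(f-r^k)\|\le e_{k-1}+n_k+\|x_1-x_0\|+C\varepsilon .$$

Since $\mathcal H_{\ell_k}$ is non-expansive, $e_k$ obeys the same bound with a larger $C$. Summing over $k$,

$$\|\tilde x^K-x_0\|\le\|r^K\|+\sum_{k=1}^Kn_k+K\big(\|x_1-x_0\|+C\varepsilon\big).$$

Finally, (2) with $\psi=v^{K-1}$ and the bound $\ell_K^3<8\varepsilon L^2$ give

$$\|r^K\|^2\le\ell_K^3\mathrm{TV}(v^{K-1})\le CM\ell_K^4\le CL^5\varepsilon^{4/3}.$$

Minkowski's inequality and $K\le L$ complete the proof. □

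**6. Conclusion.** With decreasing parameters and an interleaved diffusion, boosting brings total variation to the optimal rate for piece-wise smooth images, up to logarithms. Edges are located early, when the regularization is strong. Later steps use weaker regularization, but they act on residuals of small total variation and add no more noise than the first one.

Several questions remain. The power of the logarithm is unlikely to be sharp. Our result concerns the continuous total variation, not its finite difference approximations, and it excludes corners and junctions. We also do not know whether the diffusion step can be dropped, which would give the same guarantee for the decomposition of [18].

**Appendix A. Lower bounds.**

**A.1. Proof of Proposition 2.** Let $\lambda_0=\varepsilon^{12/13}$, and denote points by $p=(p_1,p_2)$.

*Case $\lambda\ge\lambda_0$.* Take $x_0=(2\pi n)^{-2}\sin(2\pi np_1)$ with $n=\lceil\lambda_0^{-1/3}\rceil$. Then $\langle y-w,g\rangle\le(2\pi n)^{-3}\mathrm{TV}(g)$. Apply Proposition 9 with $z=0$ and $\theta=1$, together with Poincaré's inequality. With probability at least $1/2$, we get $\langle y,g\rangle\le\frac\lambda2\mathrm{TV}(g)$ for all $g$ of zero mean. The solution is then constant, and its squared error is at least $\|x_0\|^2\ge c\lambda_0^{4/3}=c\,\varepsilon^{16/13}$.

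*Case $\lambda<\lambda_0$.* Let $\delta=C_2\lambda_0$ with $C_2$ large, and $t=\varepsilon^2/(4\delta)$. Let $x_0$ be the indicator of $\{1/4<p_2<3/4\}$ and $x_0'$ its vertical translate by $t$. For a disc $B$ of radius $\delta$ centered on an edge, set $x_0''=x_0+(x_0'-x_0)\mathbf 1_{2B}$. Call $u,u',u''$ the three solutions obtained with the same noise.

The data of $u'$ and $u''$ agree on $B$. Let $0\le\chi\le1$ be supported in $B$, equal to $1$ on $\frac12B$, with $|\nabla\chi|\le2/\delta$. Adding (2) for the competitors $u'-\chi(u'-u'')$ and $u''+\chi(u'-u'')$ gives

$$\int\chi(u'-u'')^2\le2\lambda\int|\nabla\chi|\,|u'-u''| .$$

Suppose that $u'-x_0'$ and $u''-x_0$ both have $L^2(B)$ norm at most $t$. The left side is then at least $c\delta t$ and the right side at most $C\lambda_0t$, which is impossible for large $C_2$.

Since $\|x_0''-x_0\|\le\varepsilon$, the laws of $u$ and $u''$ assign probabilities differing by at most $1/2$ to any event. Hence

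$$\mathbb E\|u-x_0\|_{L^2(B)}^2+\mathbb E\|u'-x_0'\|^2_{L^2(B)}\ge t^2/2 .$$

Summing over $c/\delta$ disjoint discs gives the bound $c\,\varepsilon^4/\lambda_0^3=c\,\varepsilon^{16/13}$. □

**A.2. Lower bound in Corollary 6.** We use the classical construction of [13]. Fix a small, non-zero, smooth bump $\psi\ge0$ supported in $(0,1)$. For $\omega\in\{0,1\}^m$, the indicator of

$$\Big\{\tfrac14<p_2<\tfrac34+m^{-2}\sum_{i=0}^{m-1}\omega_i\psi(mp_1-i)\Big\}$$

belongs to $\mathcal C(A)$. Flipping $\omega_i$ changes the image by $\pm\mathbf 1_{U_i}$. The sets $U_i$ are disjoint, have area $cm^{-3}$, and each lies in an $m^{-1}\times m^{-2}$ rectangle.

On each vertical line, the Fourier coefficients of $\mathbf 1_{U_i}$ are bounded by $m^{-2}$, and so is the sum of their squared moduli. Splitting the frequencies at $m^2$ gives $\|\Phi\mathbf 1_{U_i}\|^2\le Cm^{-3-4\gamma}$, with an extra factor $\log m$ if $\gamma=1/2$. Take the smallest $m\ge2$ for which this bound is at most $\sigma^2$. Assouad's lemma bounds the minimax risk from below by $cm^{-2}$. □

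**Appendix B. Proof of Proposition 9.**

*Step 1: dyadic scales.* Let $\delta_0=1/64$. For dyadic $\delta\in[h,\delta_0/2]$, set $w_\delta=(\varphi_\delta+\varphi_{2\delta})*W$ and $g_\delta=(\varphi_\delta-\varphi_{2\delta})*g$. Telescoping gives

$$\langle w,g\rangle=\langle\varphi_{\delta_0}*W,\varphi_{\delta_0}*g\rangle+\sum_\delta\langle w_\delta,g_\delta\rangle .$$

The first term is at most $C\varepsilon\sqrt L\|g\|$ outside an event of probability $\varepsilon^{26}$. The sum has at most $4L$ terms. We fix one of them.

*Step 2: integration along the flow.* Let $X_t$ be the flow of $z^\perp$, and define

$$\mu=1+|Dz|+\frac{\theta+1-|z|^2}\delta,\qquad\Lambda_t(p)=\int_0^t\mu(X_sp)\,ds,\qquad U(p)=\int_0^\infty e^{-\Lambda_t(p)}w_\delta(X_tp)\,dt .$$

The function $U$ is continuous, and the derivative of $U\circ X_t$ at $t=0$ is $\mu U-w_\delta$. Differentiating the identity $\int(U\circ X_t)g_\delta=\int U\,(g_\delta\circ X_{-t})\det DX_{-t}$ at $t=0$, we get

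$$\langle w_\delta,g_\delta\rangle=\langle U,H\rangle,\qquad H=\mu g_\delta+\operatorname{div}(z^\perp g_\delta). \tag{7}$$

*Step 3: variance of $U$.* We first show that, for all $p$,

$$\int_0^\infty e^{-\Lambda_t(p)}\mathbf 1\{\operatorname{dist}(X_tp,p)\le4\delta\}\,dt\le C\delta . \tag{8}$$

Consider the time interval on which $n/10\le\Lambda_t<(n+1)/10$. Its length is at most $1/10$, and the velocity changes by at most $1/10$ on it. If the initial speed is below $1/2$, then $|z|\le3/5$ throughout, and the definition of $\mu$ bounds the length of the interval by $\delta$.

Otherwise, the trajectory advances at speed at least $2/5$ in a fixed direction. It is too short to meet two periodic copies of a disc of radius $4\delta$, so it spends a time at most $20\delta$ in that disc. Summing with the weights $e^{-n/10}$ proves (8).

The variable $U(p)$ is $W$ tested against a mixture of translates of $\varphi_\delta+\varphi_{2\delta}$. Using $\Lambda_{t+s}(p)=\Lambda_t(p)+\Lambda_s(X_tp)$, then (8) and $\mu\ge\theta/\delta$, we find

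$$\operatorname{Var}U(p)\le\frac{C\varepsilon^2}{\delta^2}\iint e^{-\Lambda_t-\Lambda_{t'}}\mathbf 1\{\operatorname{dist}(X_tp,X_{t'}p)\le4\delta\}\,dt\,dt'\le\frac{C\varepsilon^2}\delta\int_0^\infty e^{-2\Lambda_t}dt\le\frac{C\varepsilon^2}\theta .$$

Let $T=C'\varepsilon\sqrt{L/\theta}$ with $C'$ large. The Gaussian tail gives $\mathbb E\|(|U|-T)_+\|^2\le\varepsilon^{32}/\theta$. By Markov's inequality, $\|(|U|-T)_+\|\le\varepsilon\theta^{-1/2}h$ outside an event of probability $4\varepsilon^{26}$, which does not depend on $g$. In that case,

$$\langle U,H\rangle\le T\|H\|_1+\varepsilon\theta^{-1/2}h\|H\| . \tag{9}$$

*Step 4: norms of $H$.* We have $\|g_\delta\|\le2\|g\|$ and $\|g_\delta\|_\infty+\|\nabla g_\delta\|\le C\|g\|/\delta$. Hence $h\|H\|\le C(1+\|Dz\|)\|g\|$.

For the $L^1$ norm, let $k$ be a fixed smooth kernel with compact support, $k_\delta=\delta^{-2}k(\cdot/\delta)$, and $b$ a smooth function. We use the commutator bound [10]

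$$\|b\,(k_\delta*\partial_ig)-k_\delta*(b\,\partial_ig)\|_1\le C\|\nabla b\|\,\|g\| . \tag{10}$$

Indeed, after integration by parts, the commutator at $p$ equals

$$\int\big[\partial_ik_\delta(p-p')\,(b(p)-b(p'))+k_\delta(p-p')\,\partial_ib(p')\big]g(p')\,dp',$$

and $\|b(\cdot+t)-b\|\le|t|\,\|\nabla b\|$.

The function $\varphi-\varphi_2$ has zero mean, so it is the divergence of a smooth, compactly supported field $(k^1,k^2)$. Thus $g_\delta=\delta\sum_ik^i_\delta*\partial_ig$, and $\|g_\delta\|_1\le C\delta\,\mathrm{TV}(g)$. Both $\int(1-|z|^2)|Dg|$ and $\int|z^\perp\cdot Dg|$ are at most $\mathrm{TV}_z(g)$. Applying (10) to $b=1-|z|^2$ and to the components of $z^\perp$ gives

$$\delta^{-1}\|(1-|z|^2)g_\delta\|_1+\|z^\perp\cdot\nabla g_\delta\|_1\le C\big(\mathrm{TV}_z(g)+\|Dz\|\,\|g\|\big).$$

The remaining terms of $H$ are bounded by Cauchy–Schwarz, so

$$\|H\|_1\le C\big(\theta\,\mathrm{TV}(g)+\mathrm{TV}_z(g)+(1+\|Dz\|)\|g\|\big).$$

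Inserting these bounds in (7) and (9), and summing over the scales, proves the proposition. □

**Appendix C. Proof of Proposition 12.** We compare $a=\mathcal H_\ell(f-r)$ with an explicit boundary layer. No constant below depends on $M$ or $C_\star$. Note that $h\le\ell^4$ and $M\ell\le1$.

*Step 1: an approximate solution.* Write $f=F_0+F_1S$, with $F_1=f_1/2$ and $F_0=f_0+F_1$. Define

$$\bar d=(|d|-h)_+,\qquad E=e^{-\bar d/\ell},\qquad s=\ell+E,\qquad\kappa=[F_1]_{M\ell},\qquad G=\nabla F_0+S\nabla F_1 .$$

We have $\int E^{1/2}\le C\ell$ and $|G|\le C\le M/2$. Wherever $|\nabla d|\ne1$, we have $E\le C\ell^2\le1/2$. The approximate solution and its flux are the Lipschitz functions

$$P=f-\kappa SE,\qquad\xi_0=\xi_1+(1-E)G,\qquad\text{where}\quad\xi_1=\frac\kappa\ell E\,\nabla d .$$

In particular, $|\xi_0|\le M-\frac M2(1-E)$.

Write $\nabla P=\xi_0+N_0+m$, with $N_0=h^{-1}(F_1-\kappa)\mathbf 1_Z\nabla d$. Outside $Z$, we have $m=E(G-S\nabla\kappa)$, so $|m|\le CE$. In $Z$, we have $m=G-S\nabla\kappa-\xi_0$, so $|m|\le CM$. Wherever $N_0\ne0$, it is a positive multiple of $\xi_0$, and $|\xi_0|=M$.

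Let $q=P-\ell^2\operatorname{div}\xi_0-f$. Outside $Z$,

$$q=-\kappa SE(1-|\nabla d|^2)-\ell E\big(\nabla\kappa\cdot\nabla d+\kappa\Delta d+S\,G\cdot\nabla d\big)-\ell^2(1-E)\operatorname{div}G .$$

Hence $|q|\le C\ell s$ outside $Z$. In $Z$, we have $|q|\le C$.

*Step 2: the residual $r$.* Let $\chi=E^M$ and $b=\ell(1-\chi)+(E-\chi)/8$. Since $1-\chi\le M(1-E)$,

$$0\le b\le\min\big(s,\tfrac M4(1-E)\big).$$

We claim that every Lipschitz function $\psi$ satisfies

$$|\langle r,\psi\rangle|\le\ell^2\int b|\nabla\psi|+C\ell\int s|\psi|+C\int_Z|\psi| . \tag{11}$$

Use the weak bound of Definition 10 on $(1-\chi)\psi$ and the pointwise bounds on $\chi\psi$. As $|\nabla\chi|\le M\chi/\ell$ and $\ell\le1/16$, this gives

$$|\langle r,\psi\rangle|\le\ell^3\int(1-\chi)|\nabla\psi|+\frac{M\ell}8\int_{Z^c}\chi|\psi|+C\int_Z|\psi| .$$

The Lipschitz field $X=\ell(E-\chi)S\nabla d$ vanishes on $Z$. Outside $Z$,

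$$\operatorname{div}X=(M\chi-E)|\nabla d|^2+\ell(E-\chi)S\Delta d\ge M\chi-CE,$$

where we used $M\chi\le2E$ at the points with $|\nabla d|\ne1$. Integrating against $|\psi|$ yields

$$M\int_{Z^c}\chi|\psi|\le\ell\int(E-\chi)|\nabla\psi|+C\int E|\psi|,$$

and (11) follows.

*Step 3: the error equation.* Set

$$g=a-P,\qquad\xi=\Pi(\nabla a),\qquad N=\nabla a-\xi,\qquad\zeta=\xi-\xi_0 .$$

The function $g$ is Lipschitz and $\|g\|_\infty\le C$. By (3), $g-\ell^2\operatorname{div}\zeta=-r-q$. For Lipschitz $\psi$ with $|\psi|\le|g|$, Steps 1 and 2 give

$$\int g\psi+\ell^2\int\big(\zeta\cdot\nabla\psi-b|\nabla\psi|\big)\le C\ell\int s|\psi|+Ch . \tag{12}$$

We have $\nabla g=\zeta+N-N_0-m$. Since $\xi\cdot N=M|N|$,

$$\zeta\cdot N\ge(M-|\xi_0|)|N|\ge2b|N| .$$

Also $\zeta\cdot N_0\le0$, because $|\xi|\le M$, and $bN_0=0$. With $\Psi=|\zeta|^2+\zeta\cdot N$, Young's inequality gives

$$\zeta\cdot\nabla g-b|\nabla g|\ge\tfrac12\Psi-Cs^2-CM^2\mathbf 1_Z . \tag{13}$$

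As $M\ell\le1$, the last term contributes at most $Ch$ to (12) below.

*Step 4: amplitude of the error.* Let $I(t)=\int(g-t)_+^2$. Take $\psi=(g-t)_+$ in (12), with $t\ge C_1\ell$ and $C_1$ large. Then $\int g\psi=I(t)+t\int\psi$, and the second term absorbs $C\ell\int s\psi$. By (13),

$$I(t)\le C\ell^2|\{g>t\}|+Ch .$$

Moreover $|\{g>t\}|\le I(t-C_1\ell)/(C_1\ell)^2$. For $C_1$ large enough, we get $I(t)\le\frac12I(t-C_1\ell)+Ch$. We iterate this $\log_2(1/h)\le4L$ times and argue in the same way for $-g$. With $T=4C_1L\ell$ and $\bar g=[g]_T$, this gives

$$\|g-\bar g\|^2\le Ch . \tag{14}$$

*Step 5: a weighted energy bound.* Let $\beta=\min(1,\ell E^{-1/2})$. It satisfies

$$\ell\le\beta\le1,\qquad|\nabla\beta|\le\frac\beta{2\ell},\qquad\int\beta s^2\le C\ell^2,\qquad\int\frac1\beta\le C .$$

Taking $\psi=\beta g$ in (12) and using (13), we get

$$\int\beta g^2+\frac{\ell^2}2\int\beta\Psi\le\frac\ell2\int\beta|g||\zeta|+C\ell\int\beta s|g|+C\ell^2\int\beta s^2+Ch .$$

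We have $\frac\ell2|g||\zeta|\le\frac14g^2+\frac{\ell^2}4\Psi$ and $C\ell s|g|\le\frac14g^2+C^2\ell^2s^2$. Since $h\le\ell^4$, it follows that $\int\beta\Psi\le C\ell^2$. By Cauchy–Schwarz and by $\beta\ge\ell$, respectively,

$$\int|\zeta|\le C\ell,\qquad\int\zeta\cdot N\le C\ell . \tag{15}$$

*Step 6: total variation of the error.* Let $\vartheta=\min(1,\bar d/h)$. It vanishes on $Z$, and $\int|\nabla\vartheta|\le C$. Outside $Z$, we have $N=\nabla g-\zeta+m$ and

$$M|N|=\xi\cdot N\le\zeta\cdot N+\xi_1\cdot N+\tfrac M2|N| .$$

Multiply by $\vartheta$ and integrate over $\{|g|<T\}$. Using $|\xi_1|\le M$, (15) and $\int_{Z^c}|m|\le C\ell$, we obtain

$$\frac M2\int_{\{|g|<T\}}\vartheta|N|\le CM\ell+\int\vartheta\,\xi_1\cdot\nabla\bar g\le CM\ell+T\int|\operatorname{div}(\vartheta\xi_1)|\le CMT .$$

The last inequality holds because $|\operatorname{div}\xi_1|\le CME/\ell$. Consequently,

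$$\mathrm{TV}(\vartheta\bar g)\le\int_{\{|g|<T\}}\vartheta\big(|\zeta|+|N|+|m|\big)+T\int|\nabla\vartheta|\le CT .$$

*Step 7: conclusion.* Let $v=\kappa SE-\vartheta\bar g$, which is Lipschitz. Then $a-(f-v)=g-\vartheta\bar g$. Since $\vartheta=1$ outside a set of measure $Ch$, (14) gives $\|a-(f-v)\|\le C\sqrt h\le C\varepsilon$.

As $T\le M\ell\le1$, we have $\|v\|_\infty\le2$. Next, $\mathrm{TV}(\kappa SE)\le CM\ell$, so $\mathrm{TV}(v)\le CM\ell$. Finally, $|\nabla(\kappa SE)|\le2M$ outside $Z$. On a disc of radius $\ell/M$ that avoids $Z$, the oscillation of $v$ is therefore at most $4\ell+2T\le CL\ell$. Thus $v$ is $\ell$-regular for a constant $C_\star$ depending only on $A$. □
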